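\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\medskip\noindent\textit{Proof. }}
\newcommand{\epf}{\hfill$\square$\par\medskip}

\title{An Optimal Solution Guided Scenario Framework\\ for Chance Constrained Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constrained program (CCP) is nonconvex even when every realization of its constraint is convex. In dimension $n$, general convex methods compete with the optimum only after the risk level is multiplied by a factor nearly linear in $n$. Learning-based solvers try to avoid this difficulty by training on solved instances. We determine how much such data can help. First, one solved instance removes the dependence on the dimension. Our method draws scenarios, drops those that the old solution violates, and keeps the resulting convex program for all later objectives. Suppose that the objective is $\sigma$-Lipschitz in a Gaussian parameter. For every distribution of the uncertainty, known only through samples, the method has expected optimality loss at most $\varepsilon\sigma\sqrt n$ and multiplies the risk by at most $1+2/\varepsilon^2$. Nearly the same bounds hold for all but an exponentially small fraction of objectives. Second, this is optimal, including the constant: as $\varepsilon\to0$, every algorithm with $e^{o(n)}$ solved instances and first-order queries needs the factor $(2-o(1))/\varepsilon^2$. Third, without a solved instance, polynomially many queries force a factor $\Omega(n/\log n)$. We also show that every such chance constraint has a safe convex approximation that nearly preserves its Gaussian width, at a logarithmic cost in risk.
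\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

A CCP asks for the cheapest decision that meets a random constraint with a prescribed probability. In power dispatch or portfolio selection, the same constraint recurs while prices change. We therefore study the family
\begin{equation}\label{eq:ccp}
f^*_\rho(\theta)=\min_{x\in\X_\rho}f(x,\theta),\qquad
\X_\rho=\{x\in D\mid V(x)\le\rho\},\qquad
V(x)=1-\Prob_h\{g(x,h)\ge0\}.
\end{equation}
Here $D\subset\R^n$ is compact and convex, $f(\cdot,\theta)$ is continuous and convex, and each component of $g(\cdot,h)$ is continuous and concave. The scenario $h$ has an arbitrary law $P$, which we can only sample. The parameter $\theta$ has a law $\nu$. We assume that $\rho\in(0,1)$, that $\X_\rho\neq\emptyset$, and that the quantities below are measurable. By Fatou's lemma, $\X_\rho$ is compact.

We say that a decision $x$ has \emph{inflation} $C$ and \emph{loss} $\Delta$ if
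\[
V(x)\le C\rho\qquad\text{and}\qquad f(x,\theta)\le f^*_\rho(\theta)+\Delta .
\]
Running a method at level $\rho/C$ turns such a guarantee into feasibility at level $\rho$, with $f^*_{\rho/C}$ as the benchmark.

The set $\X_\rho$ can be very far from convex. Let $D$ be the standard simplex and $\rho\le1/n$. For each $i$, impose $x_i\le0$ with probability $\rho$, and otherwise impose nothing. Then $\X_\rho$ is the set of vertices. A convex subset of $D$ at distance less than $1$ from every vertex contains a point of full support, which has risk $n\rho$. So a convex approximation that serves \emph{every} objective needs inflation $n$.

\subsection{Related works}

Safe convex approximations \cite{NS} guarantee feasibility but have no general bound on the loss. The scenario approach \cite{CC,CG08} enforces $N$ sampled constraints. Its risk is at most about $n/N$, and its cost is at most $f_\rho^*$ with probability at least $(1-\rho)^N$ \cite{LA,Cal}. Together these give inflation of order $n$. Random restarts, as in \cite{FB,BK}, save a factor $\log n$. Discarding sampled constraints optimally removes the inflation asymptotically \cite{LA,CG11}, but the resulting problem is NP-hard \cite{LAN} and must be solved again for every objective. Optimally rescaled CVaR approximations are NP-hard as well \cite{CJ}. Stronger guarantees are available under additional structure, such as covering constraints \cite{XA} or assumptions on the tails \cite{CDLS}.

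Zhang, Wang and Liu \cite{ZWL} asked for a general and efficient CCP solver for unknown $P$, in the setting where points of $\X_\rho$ are available as data. Their method, GGDOpt, trains a diffusion model on such points and guides it by derivatives of the objective. Its error bound is relative to the best feasible training point. Liu et al.\ \cite{D3} reuse one model across objectives, with a bound that depends on the mass the model gives to near-optimal points. Zhang et al.\ \cite{DCG} analyze guidance with an exact denoiser on convex sets and smooth manifolds. These results leave a basic question open: \textbf{by how much can solved instances reduce the difficulty of a CCP, and which method makes the best use of them?}

The closest procedure we know is the reconstruction step of Hong, Huang and Lam \cite{HHL}. They shape an uncertainty set around a preliminary solution, and then enforce that whole set for the same objective. We enforce only a sample of controlled size, and this is what permits transfer to other objectives. Our analysis uses the planting device familiar from random combinatorics (see \cite{MNSZ}) and the information bounds of adaptive data analysis \cite{Dwork,RZ,XR}. The lower bounds are in the oracle model of \cite{NY}. We know of no earlier dimension-free inflation bound for \eqref{eq:ccp} in this generality.

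\subsection{Our contributions}

We answer the question with \textbf{S}olution-\textbf{G}uided \textbf{S}cenario \textbf{Opt}imization (SGSOpt). Below, $\sigma$ measures the sensitivity of the objective to $\theta$. For Gaussian linear costs on $[-1,1]^n$, we have $\sigma=\sqrt n$, so a loss of $\varepsilon\sigma\sqrt n$ means $\varepsilon$ per variable.
\begin{itemize}
\item \textbf{Dimension-free inflation from one solution.} A single solved instance yields a convex program with inflation $C$ and loss $\sigma\sqrt{2n/(C-1)}$ on new objectives, for any $C>1$ and any $P$ (Theorem 2).
\item \textbf{Safe convex approximation.} With an extra logarithmic factor in $C$, the set $\X_{C\rho}$ contains a convex set that is almost as wide as $\X_\rho$ (Theorem 3 and Corollary 2).
\item \textbf{Optimality with the sharp constant.} For large $C$, even $e^{\alpha n/C}$ solved instances and oracle calls, with $\alpha$ small, leave a loss of almost $\sigma\sqrt{2n/C}$ (Theorem 4). This covers every model trained from such information, diffusion models included.
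\item \textbf{Necessity of the first solution.} Without it, any nontrivial guarantee at inflation $C$ takes $e^{\Omega(n/C)}$ oracle calls (Theorem 5).
\end{itemize}
Thus, at fixed accuracy, the first solved instance reduces the worst-case inflation from order $n/\log n$ to a constant. Exponentially many further instances do not improve the leading term of that constant.

\subsection{Organization}

Section 2 introduces the guided sampling law and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The proofs are in Appendix B.

\section{Problem reformulation via guided scenarios}

For a nonempty compact $K\subset D$, write $v(K,\theta)=\min_{x\in K}f(x,\theta)$ and $\bar v(K)=\E_{\theta\sim\nu}v(K,\theta)$.

\stmt{Assumption 1.} For every such $K$ and every $\lambda\in\R$,
\[
\E_{\theta\sim\nu}\exp\big(\lambda(v(K,\theta)-\bar v(K))\big)\le\exp(\lambda^2\sigma^2/2).
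\]

By Gaussian concentration, this holds when $\theta$ is standard Gaussian, in any dimension, and every $f(x,\cdot)$ is $\sigma$-Lipschitz. By the bounded differences inequality, it also holds with $\sigma^2=\frac14\sum_ia_i^2$ when the $\theta_i$ are independent and changing $\theta_i$ changes $f$ by at most $a_i$. The assumption does not involve $g$ or $P$.

\subsection{Scenario programs}

Let $K_h=\{x\in D\mid g(x,h)\ge0\}$. For a list $S=(h_1,\dots,h_N)$, let $K_S=D\cap\bigcap_iK_{h_i}$. If $K_S\ne\emptyset$, let $x(S,\theta)$ be the minimizer of $f(\cdot,\theta)$ on $K_S$ with the smallest Euclidean norm.

\stmt{Lemma 1.} Let $P_0$ be a law under which $K_h$ almost surely contains a fixed point, and let $V_0(x)=P_0\{x\notin K_h\}$. Fix $\theta$ and draw $S\sim P_0^N$. Then, for $1\le\ell\le n$,
\[
\E V_0(x(S,\theta))\le\frac n{N+1},\qquad
\Prob\Big\{V_0(x(S,\theta))>\frac{n+8\sqrt{n\ell}}{N+1}\Big\}\le e^{-\ell}.
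\]

This is a form of the classical scenario bound \cite{CC,CG08}. We include a proof that needs no interior point and no nondegeneracy condition.

\subsection{Solution guidance}

For $x_0\in\X_\rho$, define the \emph{guided law}
\[
P_{x_0}=P(\,\cdot\mid g(x_0,h)\ge0).
\]
Enforcing all the scenarios that $x_0$ satisfies may leave $x_0$ as the only feasible point. A sample of $N$ of them, however, carries at most about $\rho N$ nats of information on the objective that produced $x_0$.

\stmt{Theorem 1.} Let Assumption 1 hold. Let $(\theta_0,x_0)$ have any joint law with $\theta_0\sim\nu$ and $x_0\in\X_\rho$. Given this pair, draw $S\sim P_{x_0}^N$, and put $m=N\log\frac1{1-\rho}$. Then, for every $\ell>0$,
\begin{gather}
\E\,\bar v(K_S)\le\E f(x_0,\theta_0)+\sigma\sqrt{2m},\label{eq:transfer}\\
\Prob\big\{\bar v(K_S)>f(x_0,\theta_0)+\sigma\sqrt{2(m+\ell)}\big\}\le e^{-\ell}.\label{eq:transfertail}
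\end{gather}

Theorem 1 says that $K_S$ serves a typical new objective almost as well as $x_0$ served the old one. The price grows like $\sqrt{\rho N}$, while the extra risk in Lemma 1 falls like $n/N$. The algorithm balances these two terms.

\section{SGSOpt for CCP}

Fix a target inflation $C>1$ and set
\begin{equation}\label{eq:N}
N=\Big\lfloor\frac{(1-\rho)\,n}{(C-1)\,\rho}\Big\rfloor .
\end{equation}

\subsection{Stage 1: one training solution}

Obtain a solution $x_0\in\X_\rho$ for one parameter $\theta_0\sim\nu$. It may come from an integer program, a past decision or a learned solver. The later stages do not use $\theta_0$.

\subsection{Stage 2: scenario filtering}

Draw fresh scenarios from $P$ and reject those that $x_0$ violates, until $N$ have been kept. The retained list $S$ has law $P_{x_0}^N$. The expected number of draws is at most $n/((C-1)\rho)$. This stage is run once.

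\subsection{Stage 3: convex optimization}

For each new parameter $\theta$, return $\hat x=x(S,\theta)$. This convex program is always feasible, because $x_0\in K_S$.

We state the bounds for its exact solution. For finite precision, suppose that $f$ and $g$ are Lipschitz in $x$ and that $D$ has a separation oracle and known inner and outer balls in its affine hull. Relax the retained constraints to $g\ge-\tau$ and add $\tau\|x\|^2$ to the objective. Then $x_0$ satisfies the scenario constraints strictly and the objective is strongly convex. The ellipsoid method therefore approximates the solution with a number of oracle calls polynomial in $n$, $N$ and the logarithms of $1/\tau$ and of the problem constants. Lemma 1 applies to the relaxed program. The computed point thus obeys the bounds below with the constraint $g\ge-2\tau$ and an additional cost $O(\tau)$.

\section{Performance analysis}

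\subsection{Risk and optimality bounds}

\stmt{Theorem 2.} Let Assumption 1 hold, and let $\theta\sim\nu$ be independent of Stages 1 and 2. The output of SGSOpt satisfies
\begin{equation}\label{eq:main}
\E V(\hat x)\le C\rho,\qquad
\E f(\hat x,\theta)\le\E f(x_0,\theta_0)+\sigma\sqrt{\frac{2n}{C-1}} .
\end{equation}
Suppose also that $f(x_0,\theta_0)\le f^*_\rho(\theta_0)+\Delta_0$ almost surely, and let $1\le\ell\le n$. Then, with probability at least $1-4e^{-\ell}$,
\begin{equation}\label{eq:mainhp}
V(\hat x)\le C\rho\Big(1+8\sqrt{\ell/n}\Big),\qquad
f(\hat x,\theta)\le f_\rho^*(\theta)+\Delta_0+\sigma\sqrt{\frac{2n}{C-1}}+5\sigma\sqrt\ell .
\end{equation}

The benchmark in \eqref{eq:mainhp} is the global optimum of the new nonconvex problem. By Markov's inequality, the offline stages produce, with probability at least $1-2e^{-\ell/2}$, a single list $S$ for which \eqref{eq:mainhp} fails on a set of parameters of measure at most $2e^{-\ell/2}$. Taking $\ell$ to be a small multiple of $n/C$ makes both numbers exponentially small in $n/C$.

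The bound \eqref{eq:main} holds for every joint law of $(\theta_0,x_0)$. So if $x_0$ is an unlabeled draw from a law $\mu$ on $\X_\rho$, SGSOpt competes with the best decision rule whose outputs have law $\mu$. Substituting $\sigma=\sqrt n$ gives the following case.

\stmt{Corollary 1.} Let $D\subset[-1,1]^n$ and $f(x,\theta)=f_0(x)+\theta^\top x$, with $f_0$ continuous and convex. Let $\theta$ be standard Gaussian, or have independent entries in $[-1,1]$. If $x_0$ is optimal for $\theta_0$ and $C=1+2/\varepsilon^2$, then
\[
\E V(\hat x)\le(1+2/\varepsilon^2)\,\rho,\qquad \E\big[f(\hat x,\theta)-f^*_\rho(\theta)\big]\le\varepsilon n .
\]

The choice $f_0(x)=\frac12\|x\|^2$ gives the objective of the first experiment in \cite{ZWL}, with a random linear term. If $f_0=0$ and $\E f_\rho^*\le-an$, SGSOpt attains a fraction $1-\varepsilon/a$ of the optimal expected value. Reusing $x_0$ would attain none of it when the costs are centered.

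\subsection{Safe convex approximation}

Theorem 2 controls the risk of the optimizer. A safe approximation in the sense of \cite{NS} must control the risk of every point. General convex sets have infinite VC dimension, so the usual uniform bounds do not apply. A slight contraction of $K_S$ restores uniformity.

\stmt{Theorem 3.} Fix $x_0\in\X_\rho$, $N\ge8n$ and $\kappa,\delta\in(0,1)$. Draw $S\sim P^N_{x_0}$, and let $z_S$ be the centroid of $K_S$ in its affine hull. With probability at least $1-\delta$, every $x\in(1-\kappa)K_S+\kappa z_S$ satisfies
\[
V(x)\le\rho+c\,\frac{n\log(N/\kappa)+\log(1/\delta)}N ,
\]
where $c$ is a universal constant.

\medskip
Let $w(K)=\E\max_{x\in K}\theta^\top x$, with $\theta\sim\mathcal N(0,I_n)$, denote the Gaussian width.

\stmt{Corollary 2.} There is a universal constant $c'$ with the following property. Let $\|x\|\le R$ on $D$, let $\varepsilon\in(0,1)$, and put $C=c'\varepsilon^{-2}\log\frac{2n}{\varepsilon\rho}$. Then $\X_{C\rho}$ contains a convex set $K$ with $w(K)\ge w(\X_\rho)-\varepsilon R\sqrt n$.

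\medskip
The factor $n$ of the simplex example therefore drops to a logarithm when the error is averaged over directions.

\section{Optimality among all learners}

A \emph{learner} is a randomized algorithm with unlimited computing power that knows $D$, $f$, $\nu$, $\rho$ and even $P$. It receives independent training pairs $(\theta_i,x_i)$, where $\theta_i\sim\nu$ and $x_i$ solves \eqref{eq:ccp} exactly, and a new parameter $\theta\sim\nu$. It may adaptively call an oracle for the values and supergradients of $g(\cdot,h)$, at any $x$ and $h$. It returns a point $\hat x\in D$. An instance includes the rules that select the optimal solutions and the supergradients.

Solving restricted problems, testing feasibility, training a network and guiding a sampler all fit into this model. We also grant the learner a tolerance, and call $\hat x$ \emph{$C$-acceptable} if
\[
\Prob_h\{g(\hat x,h)\ge-1/n\}\ge1-C\rho .
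\]

\stmt{Theorem 4.} Let $\eta\in(0,1)$ and $\alpha=\eta^2/100$. There are $C_0,\rho_0>0$, depending only on $\eta$, such that the following holds whenever $C\ge C_0$, $n\ge C_0C$ and $\rho\le\rho_0/C$. For every learner with at most $e^{\alpha n/C}$ training pairs and at most $e^{\alpha n/C}$ oracle calls, there is an instance with a linear objective, standard Gaussian $\theta$ and $\sigma=1$ on which
\[
\Prob\Big\{\hat x\text{ is $C$-acceptable and }f(\hat x,\theta)<f^*_\rho(\theta)+(1-\eta)\sqrt{2n/C}\Big\}\le6e^{-\alpha n/C}.
\]

Theorems 2 and 4 match. Let $n\to\infty$ first, and then $\varepsilon\to0$ with $\rho=o(\varepsilon^2)$. The least inflation at which $e^{o(n)}$ training pairs and oracle calls guarantee loss $\varepsilon\sigma\sqrt n$ with high probability is then
\[
\frac{2+o(1)}{\varepsilon^2},
\]
and one training solution attains it. The last theorem shows that this one solution is needed.

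\stmt{Theorem 5.} For every $\alpha\in(0,1)$ there are $j_0,\rho_0>0$ with the following property. Let $1\le d<n$, $C\ge1$, $j=\lfloor(n-d)/C\rfloor\ge j_0$ and $\rho\le\rho_0/C$. For every learner with no training pairs and $Q$ oracle calls, there is an instance with a linear objective, $\theta\sim\mathcal N(0,I_d)$, $\sigma=1$ and $f^*_\rho(\theta)=-\|\theta\|$ on which
\[
\Prob\big\{\hat x\text{ is $C$-acceptable and }f(\hat x,\theta)<-3\|\theta\|/n\big\}\le(Q+1)e^{-(1-\alpha)j}.
\]

Take $d=\lfloor n/2\rfloor$. With polynomially many calls, even a loss of $\sqrt n/2$ then requires $C=\Omega(n/\log n)$. With one training solution, \eqref{eq:main} gives that loss at $C=9$.

\section{Conclusion}

For chance constraints with convex realizations, we have determined the asymptotic trade-off between risk and optimality that solved instances make possible. One solution tells us which scenarios to ignore, and a finite sample of the remaining scenarios retains little information about the objective behind that solution. The resulting convex program has dimension-free inflation. In the worst case, no subexponential learner improves its leading constant.

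\appendix

\section{Limitations and future works}

The loss is additive, and the objectives must come from a concentrated law. The inflation $1+2/\varepsilon^2$ improves on the classical factor only when $n$ is large compared with $\varepsilon^{-2}$. The training solution may be expensive to compute, as Theorem 5 confirms. The lower bounds are worst-case oracle bounds, so they leave room for learned solvers to do better on structured families. We do not know whether the logarithm in Corollary 2 is needed.

\section{Technical appendices}

\subsection{Proof of Lemma 1}

We use the skew set-pair inequality \cite{Fr}, in the manner of \cite{AK}. It states the following. If $|J_i|\le k$, $|B_i|\le n$ and $J_i\cap B_i=\emptyset$ for $1\le i\le T$, and $J_i\cap B_{i'}\ne\emptyset$ whenever $i<i'$, then $T\le\binom{n+k}k$.

\pf Compare points by the lexicographic order of $(f(x,\theta),\|x\|^2)$. For a finite set $I$ of scenario indices, let $x_I$ be the unique best point of $K_I$. The points of $D$ that are strictly better than $x_I$ form a convex set disjoint from $K_I$. By Helly's theorem, at most $n+1$ sets among this one and the $K_{h_i}$, $i\in I$, already have empty intersection. They must include this set, since all the others contain $x_I$. Hence some $B\subset I$ with $|B|\le n$ has $x_B=x_I$. We call $B$ a basis of $I$.

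Take $N+1$ scenarios and a basis of all of them. If scenario $i$ is violated by the solution of the other $N$, then $i$ belongs to this basis. Exchangeability gives the bound on the mean.

Now take $N+k$ scenarios. Call a $k$-set $J$ of indices \emph{violated} if $x_{J^c}$ violates every scenario in $J$. In that case $J$ is exactly the set of scenarios that $x_{J^c}$ violates. List the violated sets $J_1,\dots,J_T$ from the best solution to the worst, and let $B_i$ be a basis of $J_i^c$.

Suppose that $i<i'$ and $J_i\cap B_{i'}=\emptyset$. Then $x_{J_i^c}$ lies in $K_{B_{i'}}$ and is at least as good as $x_{B_{i'}}=x_{J_{i'}^c}$. By uniqueness the two points coincide, so $J_i=J_{i'}$, a contradiction. Thus $T\le\binom{n+k}k$, and exchangeability gives
\[
\E\,V_0(x(S,\theta))^k=\frac{\E T}{\binom{N+k}k}\le\prod_{i=1}^k\frac{n+i}{N+i}\le\Big(\frac{n+k}{N+1}\Big)^k .
\]
By Markov's inequality, $V_0(x(S,\theta))\le e^{\ell/k}(n+k)/(N+1)$ with probability at least $1-e^{-\ell}$. Put $a=\sqrt{\ell/n}\le1$ and $k=\lceil an\rceil\le2an$. Then $e^{\ell/k}(n+k)\le e^a(1+2a)n\le(1+8a)n$. \epf

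\subsection{Proof of Theorem 1}

\pf Given $(\theta_0,x_0)$, the density of $S$ with respect to $P^N$ is
\[
\frac{\mathbf 1\{x_0\in K_S\}}{(1-V(x_0))^N}\le e^m .
\]
Averaging over $x_0$ given $\theta_0$ shows that the law of $(\theta_0,S)$ is at most $e^m\,(\nu\otimes P^N)$.

Define $\psi(S,\theta)=\bar v(K_S)-v(K_S,\theta)$ if $K_S\ne\emptyset$, and $\psi(S,\theta)=0$ otherwise. Assumption 1, applied for each fixed $S$, gives
\[
\E e^{\lambda\psi(S,\theta_0)}\le e^m\,\E_{\nu\otimes P^N}e^{\lambda\psi}\le e^{m+\lambda^2\sigma^2/2}\qquad(\lambda>0).
\]
Jensen's inequality and optimization over $\lambda$ give $\E\psi(S,\theta_0)\le\sigma\sqrt{2m}$. The Chernoff bound gives $\Prob\{\psi(S,\theta_0)>\sigma\sqrt{2(m+\ell)}\}\le e^{-\ell}$. Finally $x_0\in K_S$, so
\[
\bar v(K_S)=v(K_S,\theta_0)+\psi(S,\theta_0)\le f(x_0,\theta_0)+\psi(S,\theta_0).
\]
Both claims follow. \epf

\subsection{Proof of Theorem 2}

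\pf The choice \eqref{eq:N} gives
\begin{equation}\label{eq:balance}
m\le\frac{\rho N}{1-\rho}\le\frac n{C-1},\qquad\frac{(1-\rho)n}{N+1}\le(C-1)\rho .
\end{equation}
Let $V_0$ be the risk under $P_0=P_{x_0}$. Split the scenarios according to whether $x_0$ satisfies them. For every $x\in D$, this gives
\begin{equation}\label{eq:split}
V(x)\le V(x_0)+(1-V(x_0))V_0(x)\le\rho+(1-\rho)V_0(x).
\end{equation}
Conditionally on $(\theta_0,x_0,\theta)$, the list $S$ has law $P_0^N$. Lemma 1, \eqref{eq:balance} and \eqref{eq:split} then give both risk bounds. The second one fails with probability at most $e^{-\ell}$.

Since $\theta$ is independent of $S$, we have $\E f(\hat x,\theta)=\E\bar v(K_S)$. So \eqref{eq:transfer} completes the proof of \eqref{eq:main}.

For \eqref{eq:mainhp}, each of the following inequalities fails with probability at most $e^{-\ell}$:
\begin{align*}
f(\hat x,\theta)&\le\bar v(K_S)+\sigma\sqrt{2\ell},\\
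\bar v(K_S)&\le f^*_\rho(\theta_0)+\Delta_0+\sigma\sqrt{2m}+\sigma\sqrt{2\ell},\\
f^*_\rho(\theta_0)&\le f^*_\rho(\theta)+2\sigma\sqrt\ell .
\end{align*}
The first follows from Assumption 1 for $K_S$, and the second from \eqref{eq:transfertail}. The third follows from Assumption 1 for $\X_\rho$ and the independence of $\theta_0$ and $\theta$. Add them and use $2\sqrt2+2<5$. \epf

\subsection{Proofs of Theorem 3 and Corollary 2}

We use three known results.
\begin{itemize}
\item A finite family of convex sets in $\R^n$ with nonempty intersection has a subfamily of at most $2n$ members whose intersection has the same dimension \cite{Ka}.
\item If the intersection of a finite family of convex sets in $\R^p$ has positive finite volume, then some subfamily of at most $2p$ members has an intersection whose volume is at most $(c_1p)^{2p}$ times as large. Here $c_1\ge1$ is universal \cite{Na}.
\item A closed halfspace that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume \cite{Gr}.
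\end{itemize}

\noindent\textit{Proof of Theorem 3.} Let $V_0$ be the risk under $P_{x_0}$. For $I\subset\{1,\dots,N\}$, let $U_I$ be the uniform probability measure on $K_I$ in its affine hull. Let $U_S$ be the corresponding measure on $K_S$.

Apply the first result, and then the second inside the affine hull of $K_S$. The second step is unnecessary if $K_S$ is a point. We obtain a set $I$ with
\[
|I|\le4n,\qquad U_I(K_S)\ge(c_1n)^{-2n},\qquad U_S=U_I(\,\cdot\mid K_S).
\]

Fix $\tau\in(0,1)$. For each \emph{fixed} $I$ of size at most $4n$, there are at least $N/2$ other scenarios, and they are independent of $U_I$. Therefore
\[
\E\,U_I(K_S\cap\{V_0>\tau\})\le e^{-\tau N/2}.
\]
There are at most $(2N)^{4n}$ such sets $I$. Markov's inequality, applied to the sum over them, shows that with probability at least $1-\delta$,
\[
U_S\{V_0>\tau\}\le(c_1n)^{2n}(2N)^{4n}e^{-\tau N/2}/\delta .
\]
The right side is at most $\kappa^n/N$ if $\tau=c_2\,(n\log(N/\kappa)+\log(1/\delta))/N$ with a large universal $c_2$. If this $\tau$ is at least $1$, the theorem is trivial.

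On this event, let $x=(1-\kappa)x'+\kappa z_S$ with $x'\in K_S$. The set $L=(1-\kappa)x'+\kappa K_S$ lies in $K_S$, has centroid $x$, and satisfies $U_S(L)\ge\kappa^n$. The average of $V_0$ over $L$ is thus at most $\tau+1/N\le2\tau$.

If $x\notin K_h$, some closed halfspace contains $x$ and misses $K_h$. By the third result, at least a fraction $1/e$ of $L$ then violates $h$. Integrating over $h\sim P_{x_0}$ gives $V_0(x)\le2e\tau$, and \eqref{eq:split} finishes the proof. \epf

\noindent\textit{Proof of Corollary 2.} Put $\kappa=\varepsilon/7$ and $N=\lfloor\kappa^2n/\rho\rfloor$. If $\kappa^2n<1$, take $K=\conv\X_\rho$. It lies in $\X_{(n+1)\rho}$ by Carath\'eodory's theorem, and $n+1\le2/\kappa^2$. If $N<8n$, then $\rho>\kappa^2/8$. In that case $C\rho\ge1$ for large $c'$, and we take $K=D$.

Otherwise $\rho\le1/8$ and $m\le2\kappa^2n$. Take $f(x,\theta)=-\theta^\top x$, so that $\sigma=R$ and $\bar v=-w$. Let $x_0$ be optimal for $\theta_0$. By \eqref{eq:transfertail} with $\ell=2$ and Gaussian concentration of $f_\rho^*(\theta_0)$, with probability at least $1-2e^{-2}$,
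\[
w(K_S)\ge w(\X_\rho)-2R-R\sqrt{2(m+2)}\ge w(\X_\rho)-6\kappa R\sqrt n .
\]
This event intersects the event of Theorem 3 with $\delta=1/4$. On the intersection, $K=(1-\kappa)K_S+\kappa z_S$ lies in $\X_{C\rho}$, because $\kappa^2n/(2\rho)\le N\le n/\rho$. Moreover, $w(K)=(1-\kappa)w(K_S)\ge w(K_S)-\kappa R\sqrt n$. \epf

\subsection{The hard instances}

We hide each good decision behind a random pattern of violated scenarios. Each oracle call will test a single pattern of $C$ times the allowed risk. The next lemma bounds the chance that the tested pattern covers a hidden one. Its exponent is the source of the sharp constant.

\stmt{Lemma 2.} For every $\alpha\in(0,1)$ there are positive integers $b\le B$ and $j_0$ with the following property. Let $s$ be an integer, $C\ge1$ and $j=\lfloor s/C\rfloor\ge j_0$. Define
\begin{align*}
\mathcal R&=\Big\{r\in\{0,\dots,B\}^s\ \Big|\ r\text{ has exactly $j$ nonzero entries},\ \sum_ir_i\le bj\Big\},\\
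\mathcal T&=\Big\{t\in\{0,\dots,B\}^s\ \Big|\ \sum_it_i\le Cbj\Big\}.
\end{align*}
If $r$ is uniform on $\mathcal R$, then $\Prob\{r\le t\text{ entrywise}\}\le e^{-(1-\alpha)j}$ for every $t\in\mathcal T$.

\pf The geometric law on $\{1,2,\dots\}$ with mean $a$ has entropy
\[
a\log a-(a-1)\log(a-1)=\log a+1-o(1)\qquad(a\to\infty).
\]
Take $a=b-1$ with $b$ large, and condition this law on $\{1,\dots,B\}$ with $B\ge b$ large. The result has mean below $b$ and entropy above $\log b+1-\alpha/2$.

Draw $j$ independent values from this law. By the law of large numbers, for large $j$ the following event has probability at least $1/2$: the sum is at most $bj$, and the observed sequence has probability at most $(be^{1-\alpha/2})^{-j}$. So the number $N_j$ of sequences in $\{1,\dots,B\}^j$ with sum at most $bj$ satisfies $N_j\ge(be^{1-\alpha})^j$ for $j\ge j_0$.

We have $|\mathcal R|=\binom sjN_j$. At most $\prod_{i\in I}t_i$ vectors $r\le t$ have a given support $I$. Maclaurin's inequality therefore gives
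\[
\Prob\{r\le t\}\le\frac{\sum_{|I|=j}\prod_{i\in I}t_i}{\binom sjN_j}\le\frac{(\sum_it_i/s)^j}{N_j}\le\frac{b^j}{N_j}\le e^{-(1-\alpha)j}.
\]
\epf

\stmt{Construction.} Keep the notation of Lemma 2. Put $\rho_0=b/(2B)$, and let $\rho\le\rho_0/C$ and $s+d\le n$. Let $Y$ be a compact convex subset of the unit ball of $\R^d$, with a point $\bar y\in Y$ such that $\|y-\bar y\|\le1$ on $Y$. Let $(Y_a)_{a\in\mathcal A}$ be finitely many compact subsets of $Y$, called \emph{pieces}. Give the pieces independent uniform \emph{labels} $r^a\in\mathcal R$.

Put $\Lambda=n^2$. The decision is $x=(u,y)\in D=[0,\Lambda^B]^s\times Y$, padded with zeros to dimension $n$. The objective is $f(x,\theta)=-\theta^\top y$ with $\theta\sim\mathcal N(0,I_d)$, so Assumption 1 holds with $\sigma=1$. For $t\in\mathcal T$, define
\[
A_t=\conv\Big(\{\bar y\}\cup\bigcup_{a:\,r^a\le t}Y_a\Big),\qquad
G_t(u,y)=\dist(y,A_t)-\sum_{i=1}^su_i\Lambda^{-t_i-1}.
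\]
The function $G=\max_{t\in\mathcal T}G_t$ is convex. The oracle returns a subgradient of the first maximizing $G_t$ in a fixed order of $\mathcal T$, chosen by a rule that depends only on $(x,t,A_t)$.

For $h=(h',h'')\in\R^s\times\R$, let
\[
g(x,h)=\big(-G(x),\ h''-u^\top h'\big).
\]
For $1\le i\le s$ and $1\le l\le B$, the law $P$ gives mass $\rho/(bj)$ to $(e_i,\Lambda^{l-1})$. This scenario imposes $u_i\le\Lambda^{l-1}$. These masses sum to at most $s/(2Cj)\le1$, and the remaining mass is put on $h=0$. Only $G$ depends on the labels.

\stmt{Lemma 3.} The construction has the following properties.
\begin{itemize}
\item[(i)] Let $u^a_i=\Lambda^{r_i^a}$. Then $(u^a,y)\in\X_\rho$ for every $y\in Y_a$.
\item[(ii)] Suppose that a learner receives information independent of the labels, a set $\mathcal A_0\subset\mathcal A$ determined by that information, and the labels of $\mathcal A_0$. Suppose that it makes at most $Q$ oracle calls. Then, with probability at least $1-(Q+1)|\mathcal A|e^{-(1-\alpha)j}$, its output $(\hat u,\hat y)$ either is not $C$-acceptable or satisfies
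\[
\dist\Big(\hat y,\ \conv\Big(\{\bar y\}\cup\bigcup_{a\in\mathcal A_0}Y_a\Big)\Big)\le\frac3n .
\]
\end{itemize}

\pf (i) Fix $t\in\mathcal T$. If $r^a\le t$, then $y\in A_t$, so $G_t(u^a,y)\le0$. Otherwise $r_i^a\ge t_i+1$ for some $i$. The sum in $G_t$ is then at least $1\ge\|y-\bar y\|$, and again $G_t(u^a,y)\le0$. Hence $G(u^a,y)\le0$. The point violates exactly $\sum_ir_i^a\le bj$ of the linear scenarios, so its risk is at most $\rho$.

(ii) For any $u$, define
\[
t_i(u)=\#\{1\le l\le B\mid u_i>\Lambda^{l-1}+1/n\}.
\]
Suppose that $(u,y)\in D$ is $C$-acceptable. Since $C\rho\le1/2$, we have $G(u,y)\le1/n$. Counting the violated linear scenarios shows that $t(u)\in\mathcal T$. Also $u_i\le2\Lambda^{t_i(u)}$ for every $i$. The inequality $G_{t(u)}(u,y)\le1/n$ therefore gives
\begin{equation}\label{eq:near}
\dist(y,A_{t(u)})\le\frac1n+\frac{2s}\Lambda\le\frac3n .
\end{equation}

Define $A_t^0$, $G_t^0$ and $G^0$ as above, but using only the pieces in $\mathcal A_0$. Consider a \emph{reference run} of the learner, with the same inputs and random coins, against the oracle for $G^0$. This run selects at most $Q+1$ elements of $\mathcal T$: the first maximizer at each call, and the vector $t(u)$ of its output if that vector lies in $\mathcal T$.

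Conditionally on the inputs and coins, the selected elements are fixed, while the labels outside $\mathcal A_0$ are independent and uniform. By Lemma 2 and a union bound, with the stated probability no label outside $\mathcal A_0$ lies below a selected element. On this event, $A_t=A_t^0$ for every selected $t$.

On the same event, the real run agrees with the reference run. To see this, suppose that they agree up to a call at $x$, and let $t^*$ be the first maximizer of $G_t^0(x)$. Since $A_t\supset A^0_t$, we have $G_t\le G^0_t$ for all $t$, while $G_{t^*}=G^0_{t^*}$. So $t^*$ is also the first maximizer of $G_t(x)$, and the two answers coincide. By induction, the outputs coincide. If the output is $C$-acceptable, then $t(\hat u)$ is selected, and \eqref{eq:near} holds with $A^0_{t(\hat u)}$ in place of $A_{t(\hat u)}$. \epf

\subsection{Proof of Theorem 4}

\pf Take $b,B,j_0$ from Lemma 2 and $\rho_0=b/(2B)$. Fix $q\ge3$ so large that the expected maximum of $q$ independent standard Gaussians is at least $(1-\alpha)\sqrt{2\log q}$. Put
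\[
M=\frac nC,\quad s=\lfloor(1-\alpha)n\rfloor,\quad j=\Big\lfloor\frac sC\Big\rfloor,\quad k=\Big\lfloor\frac{(1-4\alpha)j}{\log q}\Big\rfloor,\quad d=kq .
\]
Both $C$ and $M$ are at least $C_0$. If $C_0$ is large enough, then
\[
d\le qn/C\le\alpha n,\qquad j\ge\max\{j_0,(1-2\alpha)M\},\qquad k\log q\ge(1-7\alpha)M .
\]
In particular, $s+d\le n$.

Let $\mathcal A=k^{-1/2}\{e_1,\dots,e_q\}^k\subset\R^d$. This is a set of $q^k\le e^{(1-4\alpha)j}$ unit vectors. Use the construction with $Y=\conv\mathcal A$, with $Y_a=\{a\}$, and with $\bar y$ the average of $\mathcal A$. This is allowed, since $\|a-\bar y\|^2=1-1/q$.

Let $a(\theta)$ maximize $\theta^\top a$ over $\mathcal A$. By Lemma 3(i), the point $(u^{a(\theta)},a(\theta))$ is feasible. It minimizes $f(\cdot,\theta)$ over all of $D$, so it solves \eqref{eq:ccp} exactly. We use these points as the training solutions.

Let $Q=\lfloor e^{\alpha M}\rfloor$. The training pairs reveal only the labels of $\mathcal A_0=\{a(\theta_i)\}_i$. This set has at most $Q$ elements and is independent of $\theta$ and of the labels. Lemma 3(ii) applies, and its failure probability is at most $(Q+1)e^{-3\alpha j}\le2e^{-\alpha M}$. Outside this failure event, a $C$-acceptable output satisfies
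\[
\theta^\top\hat y\le\max_{y\in\mathcal A_0\cup\{\bar y\}}\theta^\top y+3\|\theta\|/n .
\]
We use three Gaussian estimates.
\begin{itemize}
\item The maximum on the right exceeds $2\sqrt{\alpha M}$ with probability at most $(Q+1)e^{-2\alpha M}\le2e^{-\alpha M}$.
\item We have $\|\theta\|\le\sqrt d+\sqrt{2\alpha M}\le n$, except with probability $e^{-\alpha M}$.
\item The function $-f^*_\rho(\theta)=\max_{a\in\mathcal A}\theta^\top a$ is $1$-Lipschitz. Its mean is at least $(1-\alpha)\sqrt{2k\log q}\ge(1-8\alpha)\sqrt{2M}$. It is therefore at least $(1-8\alpha-\sqrt\alpha)\sqrt{2M}$, except with probability $e^{-\alpha M}$.
\end{itemize}
So, with probability at least $1-6e^{-\alpha M}$, the output either is not $C$-acceptable or satisfies
\[
f(\hat x,\theta)-f^*_\rho(\theta)\ge\big(1-8\alpha-\sqrt\alpha-\sqrt{2\alpha}\big)\sqrt{2M}-3\ge(1-\eta)\sqrt{2M}.
\]
The last step uses $\sqrt\alpha=\eta/10$ and $M\ge C_0$ with $C_0$ large. The probability is an average over the labels, so some fixed choice of labels satisfies the same bound. \epf

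\subsection{Proof of Theorem 5}

\pf Use the construction with $s=n-d$, with $Y$ the unit ball of $\R^d$, with $\bar y=0$, and with a single piece equal to $Y$. Lemma 3(i) gives $f^*_\rho(\theta)=-\|\theta\|$. Apply Lemma 3(ii) with $\mathcal A_0=\emptyset$. Except with probability $(Q+1)e^{-(1-\alpha)j}$, a $C$-acceptable output has $\|\hat y\|\le3/n$, and hence $f(\hat x,\theta)\ge-3\|\theta\|/n$. Averaging over the label gives a fixed instance with the same bound. \epf

\end{document}
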